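# Nonlocal ReLU networks and the price of linearity in high-dimensional Sobolev approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneider, Ullrich and Vybíral showed that deep ReLU networks approximate $L_2$-Sobolev functions with constants independent of the dimension $d$. Their networks implement a linear method, and in every fixed dimension linear methods have the optimal order for $W^s_q$ in $L_p$ whenever $p\le q$. We show that this optimality is not uniform in $d$ as soon as $2\notin[p,q]$, and we determine the loss. We find the order of the linear widths for all $n$, $d$ and $s>0$. For $n\ge 2^d$ it is $d^{-s\theta/2}n^{-s/d}$, where $\theta=\frac2\pi\arccos|1-2/r|$ and $r$ is the point of $[p,q]$ closest to $2$. In contrast, ReLU networks in which a single layer depends on the target attain the order with $\theta=1$, and no continuously parametrized method does better. For example, approximating Lipschitz functions in $L_4$ to accuracy $\varepsilon$ in high dimensions takes $d^{\Theta(\varepsilon^{-2})}$ parameters with ReLU networks and $d^{\Theta(\varepsilon^{-3})}$ with the best linear method. The gap persists for learning from random function values.

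*MSC2020:* 41A46, 41A63, 42B15, 68T07.

## 1 Introduction

Schneider, Ullrich and Vybíral [23] analysed artificial neural networks (ANNs) with the activation $\mathrm{ReLU}(t)=\max\{t,0\}$ by means of the functions
$$\mathcal C_k(x)=\mathcal C(k\cdot x),\qquad \mathcal S_k(x)=\mathcal C(k\cdot x-1/4),\qquad k\in\mathbb Z^d,$$
from [8, 24]. Here $\mathcal C$ has period one and $\mathcal C(t)=1-4|t|$ for $|t|\le1/2$. Write $|k|$ for the Euclidean norm and put
$$Z(R,d)=\{k\in\mathbb Z^d:|k|\le R\},\qquad N(R,d)=\#Z(R,d).$$
For $0<s<1$, [23, Theorem 7] approximates the unit ball of the periodic Sobolev space $W^s_2$ in $L_2$ with error $C_sR^{-s}$, using ANNs of width $4N(R,d)$ and depth $O(\log 2R)$. The constant does not depend on $d$.

To express this through the size $n$ of the method, let $R(n,d)=\min\{R\ge1:N(R,d)\ge n\}$. By Kühn, Mayer and Ullrich [17, Theorem 1.1],
$$R(n,d)^{-1}\asymp\begin{cases}1,&n\le d,\\[2pt] \Big(\dfrac{\log(1+d/\log n)}{\log n}\Big)^{1/2},&d<n\le2^d,\\[6pt] d^{-1/2}n^{-1/d},&n\ge2^d,\end{cases}\tag{1}$$
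and $R(n,d)^{-s}$ is the order of the error of the best linear method of rank $n$. So the networks of [23] match the linear methods. They are, in fact, linear in $f$ themselves.

This leaves a basic question. On classical smoothness classes in high dimensions, can the nonlinearity of an ANN achieve something that linear methods cannot? Consider the approximation of $W^s_q$ in $L_p$. Nonlinear methods are known to be superior in a range of parameters with $q<p$, but there the embedding fails once $d$ is large. For $p\le q$, the linear and the continuous nonlinear widths both have order $n^{-s/d}$ in every fixed dimension [9, 22]. This suggests a negative answer.

Our first aim is to determine the linear widths $a_n$ for $p\le q$, uniformly in $d$. Let $r$ be the point of $[p,q]$ closest to $2$, and put
$$\theta=\frac2\pi\arccos\Big|1-\frac2r\Big|.$$
In Section 2 we prove that, for all $s>0$ and with constants independent of $n$ and $d$,
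$$a_n(W^s_q,L_p)\asymp\begin{cases}1,&n\le d,\\[2pt] \Big(\dfrac{\log(1+d/\log n)}{\log n}\Big)^{s\theta/2},&d<n\le2^d,\\[6pt] d^{-s\theta/2}\,n^{-s/d},&n\ge2^d.\end{cases}\tag{2}$$
The main point is the lower bound. We attach an entire function to an arbitrary linear method. Stability of the method controls this function in a sector, small rank makes it exponentially small far from the origin, and accuracy keeps it large near the origin. The opening of the sector produces $\theta$.

In Section 3 we show that ANNs do not suffer this loss. One additional layer on top of features built from $\mathcal C_k$ and $\mathcal S_k$ gives the error $CR^{-s}$ with width $O(N(R,d))$ and depth $O(\log 2R)$, for all $s>0$. This is (2) with $\theta$ replaced by $1$, and it is optimal among methods whose parameters depend continuously on $f$. Hence ANNs outperform all linear methods whenever $2\notin[p,q]$.

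Section 4 compares the results with the literature. In Section 5 we show that the separation remains when $f$ is known only through its values at random points.

## 2 Linear widths of Sobolev classes

### 2.1 Sobolev classes and the heat semigroup

We identify $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $[0,1]^d$. Let $e_k(x)=e^{2\pi ik\cdot x}$, $A=-\Delta/(4\pi^2)$ and $P_w=e^{-wA}$, so that $P_we_k=e^{-w|k|^2}e_k$. We write $\|T\|_{q\to p}$ for the norm of $T:L_q\to L_p$, and $\Sigma_\psi=\{z\ne0:|\arg z|\le\psi\}$.

For $s>0$ and $1<q<\infty$, let $W^s_q$ be the space of real functions on $\mathbb T^d$ with
$$\|f\|_{W^s_q}=\|(I+A)^{s/2}f\|_q<\infty .$$
For $q=2$ this norm is equivalent to the one in [23]. For $s=1$ it is equivalent to $\|f\|_q+\||\nabla f|\|_q$, by the dimension-free bounds for Riesz transforms [1, 27]. Both equivalences are uniform in $d$. We also admit the Lipschitz class $W^1_\infty$, with norm $\|f\|_\infty+\||\nabla f|\|_\infty$.

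We call $(s,p,q)$ *admissible* if either $s>0$, $1\le p\le q$ and $1<q<\infty$, or $s=1$ and $1\le p<q=\infty$. Then $1<r<\infty$, and the embeddings $W^s_q\hookrightarrow W^s_r$ and $L_r\hookrightarrow L_p$ are bounded uniformly in $d$. **All constants $c,C$, and those implicit in $\asymp$, depend at most on $s,p,q$.** We put
$$\varphi_\rho=\arcsin|1-2/\rho|,\qquad \varphi=\varphi_r,\qquad \kappa=\kappa(R,d)=\min\{R^2,d\}.$$
Thus $\theta=1-2\varphi/\pi$, and conjugate exponents satisfy $\varphi_\rho=\varphi_{\rho'}$.

We use three known facts about the heat semigroup.

**(H1)** $P_w$ is the convolution with the periodization of $(\pi/w)^{d/2}e^{-\pi^2|x|^2/w}$. Hence its norm on $L_1$ and on $L_\infty$ is at most $(\cos\arg w)^{-d/2}$. For $t>0$ we have $\|P_t\|_{1\to\infty}\le(1+\sqrt{\pi/t})^d$.

**(H2)** $\|P_w\|_{\rho\to\rho}\le1$ for $1<\rho<\infty$ and $w\in\Sigma_{\pi/2-\varphi_\rho}$, see [19].

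**(H3)** $\|P_t\|_{a\to b}\le1$ if $1<a<b<\infty$ and $e^{2t}\ge(b-1)/(a-1)$. This is proved in [32] for $d=1$, and it tensorizes.

With the probability measure $d\nu(t)=\Gamma(s/2)^{-1}t^{s/2-1}e^{-t}\,dt$ on $(0,\infty)$, we have
$$(I+A)^{-s/2}=\int_0^\infty P_t\,d\nu(t).\tag{3}$$
Moreover,
$$\|P_tg\|_{W^s_q}\le Ct^{-s/2}\|g\|_q,\qquad 0<t\le1.\tag{4}$$
For even $s$, this follows from (H2) and Cauchy's estimates. For other $s$, take an even $m>s$ and apply (3) with $m-s$ in place of $s$. For $W^1_\infty$, differentiate the Gaussian kernel in one direction.

We also need some bounds for $N(R,d)$ with $R\ge1$. By [23, Lemma 6], there are absolute constants $c_1,c_2$ with
$$N(R,d)\le\Big(\frac{c_1R}{\sqrt d}\Big)^d\ \text{ if }R^2\ge \frac d4,\qquad N(R,d)\le\Big(\frac{c_2d}{R^2}\Big)^{R^2}\ \text{ if }R^2\le \frac d4.\tag{5}$$
Furthermore,
$$N(3R,d)\ge2^{\lfloor\kappa\rfloor}N(R,d),\qquad N(2R,d)\le5^dN(R,d).\tag{6}$$
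The first inequality follows from the injection $(k,e)\mapsto2k+e$ with $e\in\{0,1\}^{\lfloor\kappa\rfloor}\times\{0\}^{d-\lfloor\kappa\rfloor}$. For the second, take a maximal subset of $Z(2R,d)$ with mutual distances larger than $R$. It has at most $5^d$ points, and the corresponding translates of $Z(R,d)$ cover $Z(2R,d)$.

The linear widths are defined by
$$a_n(W^s_q,L_p)=\inf_{\operatorname{rank}T\le n}\ \sup_{\|f\|_{W^s_q}\le1}\|f-Tf\|_p,$$
where $T:W^s_q\to L_p$ is bounded and linear.

**Theorem 1.** *Let $(s,p,q)$ be admissible and put $\Lambda(R,d)=R^{-s}\min\{R^2,d\}^{s\varphi/\pi}$. Then, for all $n,d\in\mathbb N$,*
$$a_n(W^s_q,L_p)\asymp\Lambda(R(n,d),d).$$

By (1), this is the statement (2). Note that $\Lambda(R,d)\le1$, and that $\Lambda$ changes by a bounded factor when $R$ does.

### 2.2 The upper bound

The argument is an operator version of the complex-analytic estimates for tail spaces of the Hamming cube in [20] and [10, Theorem 11].

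*Proof of the upper bound in Theorem 1.* We may assume that $p=q=r$. For each $R\ge1$ we construct an operator of rank at most $N(3R,d)$ with error at most $C\Lambda(R,d)$. The claim then follows by taking $R=R(n,d)/4$, or the zero operator if $R(n,d)<4$.

For $r=2$, a Fourier partial sum suffices. So let $r\ne2$, and put $\omega=\pi/2-\varphi$ and $\beta=\pi/(2\omega)=1/\theta$.

*Step 1.* We find a Fourier multiplier $V$, with real even symbol supported in $Z(3R,d)$, and a number $w_0=C_1\kappa/R^2$ such that
$$\|(I-V)P_w\|_{r\to r}\le e^{-\kappa|w|/w_0}\qquad\text{for }w\in\Sigma_\omega,\ |w|\ge w_0/2.\tag{7}$$

If $R^2\le d$, let $V$ be the partial sum over $Z(R,d)$, and put $t_r=\frac12|\ln(r-1)|$. By (H3), $P_{t_r}$ is a contraction from $L_{\min\{r,2\}}$ to $L_{\max\{r,2\}}$. For $\operatorname{Re}w\ge t_r$ this gives
$$\|(I-V)P_w\|_{r\to r}\le\|(I-V)P_{w-t_r}\|_{2\to2}\le e^{-(\operatorname{Re}w-t_r)R^2}.$$

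If $R^2>d$, let $V$ have the symbol $N(R,d)^{-1}\,1_{Z(2R,d)}*1_{Z(R,d)}$. This symbol has values in $[0,1]$ and equals $1$ on $Z(R,d)$. By the Cauchy–Schwarz inequality and (6), the kernel of $V$ has $L_1$-norm at most $5^{d/2}$. Hence $(I-V)P_w$ has norm at most $C^d$ on $L_1$ and $L_\infty$, by (H1), and at most $e^{-R^2\operatorname{Re}w}$ on $L_2$. We interpolate by the Riesz–Thorin theorem.

In both cases the norm on $L_r$ is at most $\exp(C\kappa-cR^2|w|)$. This implies (7) if $C_1$ is large.

*Step 2.* We approximate $P_t$. Let $D=\{w:|\arg w|<\omega,\ 0<|w|<w_0\}$, and let $\gamma$ be the circular part of $\partial D$. For $0<t<w_0/2$ put
$$H_t(w)=\frac{2t}{w^2-t^2}\exp\Big(\kappa\,\frac{w^\beta-t^\beta}{w_0^\beta}\Big),\qquad T_t=\frac1{2\pi i}\int_\gamma H_t(w)VP_w\,dw .$$
The only pole of $H_t$ in $D$ is $w=t$, with residue $1$. Therefore
$$2\pi i\,(P_t-T_t)=\int_{\partial D\setminus\gamma}H_t(w)P_w\,dw+\int_\gamma H_t(w)(I-V)P_w\,dw .$$
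On the two segments, $\operatorname{Re}w^\beta=0$ and $P_w$ is a contraction by (H2). On $\gamma$, the factor $|\exp(\kappa w^\beta/w_0^\beta)|\le e^\kappa$ is cancelled by (7). Since $|w^2-t^2|\ge c(|w|^2+t^2)$ on $\partial D$, we obtain
$$\|P_t-T_t\|_{r\to r}\le C\exp\big(-\kappa(t/w_0)^\beta\big).$$
For $t\ge w_0/2$ we put $T_t=VP_t$ and use (7).

*Step 3.* Every $T_t$ has a real even symbol supported in $Z(3R,d)$. The same holds for $T=\int T_t\,d\nu(t)\,(I+A)^{s/2}$. By (3), the error of $T$ is at most
$$C\int_0^\infty t^{s/2-1}\Big(e^{-\kappa(t/w_0)^\beta}+e^{-\kappa t/w_0}\Big)dt\le C\big(w_0\kappa^{-\theta}\big)^{s/2}\le C\Lambda(R,d).\qquad\square$$

### 2.3 The lower bound

In this subsection all $L_p$-spaces are complex. We test linear methods on the functions
$$u_z(x)=\exp\Big(-z\sum_{j=1}^d(1-\cos2\pi x_j)\Big),\qquad z\in\mathbb C.$$
The first lemma says that, on a whole sector, $u_z$ has norm one in the Figà-Talamanca–Herz algebra [15]. The use of complex Gaussians for this purpose is in the spirit of [31].

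**Lemma 2.** *Let $1<\rho<\infty$, and let $M$ be a bounded Fourier multiplier on $L_\rho$ with symbol $\mu$. Then*
$$\Big|\sum_{k}\mu(k)\widehat{u_z}(k)\Big|\le\|M\|_{\rho\to\rho}\qquad\text{for all }z\in\Sigma_{\varphi_\rho}.$$

*Proof.* For $\lambda>0$ and $\xi\in\mathbb R$, put $a=\lambda(1/\rho+i\xi)$ and $b=\lambda(1/\rho'-i\xi)$. Then $a+b=\lambda$ and
$$z:=\frac{2ab}{\lambda}=2\lambda\Big(\frac1{\rho\rho'}+\xi^2+i\xi\Big(1-\frac2\rho\Big)\Big).$$
Since $4/(\rho\rho')+(1-2/\rho)^2=1$, the two values $\xi=\pm(\rho\rho')^{-1/2}$ give the two boundary rays of $\Sigma_{\varphi_\rho}$. By continuity, every $z\in\Sigma_{\varphi_\rho}$ has this form.

Let $\iota(x)=(\cos2\pi x_j,\sin2\pi x_j)_{j\le d}\in\mathbb R^{2d}$. For $v\in\mathbb R^{2d}$ put
$$f_v(x)=e^{-a|\iota(x)-v|^2},\qquad h_v(y)=e^{-b|\iota(y)-v|^2},\qquad dm(v)=(\lambda/\pi)^d\,dv .$$
Evaluating Gaussian integrals gives, for all $x,y$,
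$$\int|f_v(x)|^\rho\,dm=\int|h_v(y)|^{\rho'}dm=1,\qquad \int f_v(x)h_v(y)\,dm=e^{-\frac{ab}\lambda|\iota(x)-\iota(y)|^2}=u_z(x-y).$$
The last integral converges together with all its derivatives in $x$. We may thus apply $M$ in the variable $x$, set $x=y$, and integrate in $y$:
$$\sum_k\mu(k)\widehat{u_z}(k)=(Mu_z)(0)=\int_{\mathbb R^{2d}}\int_{\mathbb T^d}(Mf_v)(y)\,h_v(y)\,dy\,dm(v).$$
Hölder's inequality on $\mathbb R^{2d}\times\mathbb T^d$ finishes the proof. $\square$

The next lemma allows us to treat $q>p$. It is a variant of Stein's argument with random translations [26].

**Lemma 3.** *Let $2<p<\infty$ and $(p+2)/2\le\rho<p$. Every Fourier multiplier $M$ with bounded symbol satisfies*
$$\|M\|_{\rho\to\rho}\le C_p\,(p-\rho)^{-1}\|M\|_{\infty\to p}.$$

*Proof.* Assume that $\|M\|_{\infty\to p}=1$. Testing on $e_k$ gives $\|M\|_{2\to2}\le1$.

Let $|g|\le1_E$ with $|E|>0$, and put $m=\lceil1/(2|E|)\rceil$. For $y_1,\dots,y_m\in\mathbb T^d$, the functions
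$$g_j=g(\cdot-y_j)\prod_{i\ne j}\big(1-1_E(\cdot-y_i)\big)$$
are bounded by one and have disjoint supports. Averaging over signs and using $p\ge2$, we get
$$\sum_j\|Mg_j\|_p^p\le\mathbb E\Big\|M\sum_j\pm g_j\Big\|_p^p\le1 .$$
The average of $g_j$ over all $y_i$ with $i\ne j$ is $(1-|E|)^{m-1}g(\cdot-y_j)$, and $(1-|E|)^{m-1}\ge1/2$. Jensen's inequality yields $m2^{-p}\|Mg\|_p^p\le1$. Hence $\|Mg\|_p\le4|E|^{1/p}$.

By duality, $\int_E|M^*h|\le4|E|^{1/p}\|h\|_{p'}$ for all $E$. So $M^*$ has weak type $(p',p')$ with constant $4$. The Marcinkiewicz theorem [11, Theorem 1.3.2] gives
$$\|M^*\|_{\rho'\to\rho'}\le8\Big(\frac{\rho'}{\rho'-p'}+\frac{\rho'}{2-\rho'}\Big)^{1/\rho'}\le \frac{C_p}{p-\rho}.\qquad\square$$

We now come to the central estimate.

**Proposition 4.** *Let $2<p<\infty$, $R\ge1$ and $t>0$. Let $T:C(\mathbb T^d)\to L_p$ be linear, and put $\mu(k)=\langle Te_k,e_k\rangle$. Assume that*
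$$\|P_tg-Tg\|_p\le\tfrac14\|g\|_\infty\ \text{ for all }g\in C(\mathbb T^d),\qquad\sum_k|\mu(k)|^2\le4N(R,d).\tag{8}$$
*Then $t\ge c_p\,\kappa^{2\varphi_p/\pi}R^{-2}$.*

*Proof.* Write $\varphi=\varphi_p$. Conjugating $T$ by translations and averaging gives the multiplier $M$ with symbol $\mu$. It inherits the first inequality in (8), which extends to $g\in L_\infty$ by Fejér means. In particular,
$$\|M\|_{\infty\to p}\le2,\qquad|\mu(k)-e^{-t|k|^2}|\le1/4 .$$
We study the entire function $F(z)=\sum_k\mu(k)\widehat{u_z}(k)$.

*Step 1.* We bound $F$ from below near the origin. For $z>0$, the coefficients $\widehat{u_z}(k)$ are nonnegative, their sum is $1$, and $\sum_k|k|^2\widehat{u_z}(k)=Au_z(0)=dz$. By Jensen's inequality,
$$|F(z)|\ge e^{-tdz}-\tfrac14\ge\tfrac13\qquad\text{for }0<z\le\frac1{2td}.\tag{9}$$

*Step 2.* We bound $F$ in the sector. Let $|\arg z|<\varphi$, and take the smallest $\rho\ge(p+2)/2$ with $\varphi_\rho\ge|\arg z|$. As $\rho\mapsto\varphi_\rho$ is Lipschitz on $[2,p]$, we have $p-\rho\ge c(\varphi-|\arg z|)$. Lemmas 2 and 3 give
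$$|F(z)|\le\frac{C}{\varphi-|\arg z|}.\tag{10}$$

*Step 3.* Put $y=R^2/d$. We show that for every $K\ge1$ there is a number $0<z_1\le B(K,p)\,y$ such that
$$|F(z)|\le e^{-K\kappa}\qquad\text{for }z\in\Sigma_\varphi,\ z_1\le|z|\le2z_1.\tag{11}$$

Suppose first that $y\le y_0$, and let $z_1=B_0y$. The constants $B_0\ge1$ and $y_0\le1/8$ are chosen below. With $\sigma(x)=\frac1d\sum_j\cos2\pi x_j$, we have
$$F(z)=e^{-dz}\sum_{m\ge0}\frac{(dz)^m}{m!}\,b_m,\qquad b_m=\sum_k\mu(k)\widehat{\sigma^m}(k).$$
The Fourier coefficients of $\sigma^m$ are nonnegative with sum $1$, so $|b_m|\le2$.

Let $m_0=2\lceil R^2\rceil\in[2R^2,4R^2]$. Khintchine's inequality gives $\|\sigma^{m_0}\|_2^2\le(2m_0/d)^{m_0}\le(8y)^{2R^2}$. Using $|\sigma|\le1$, (8) and (5), we get for $m\ge m_0$
$$|b_m|\le2N(R,d)^{1/2}\|\sigma^{m_0}\|_2\le2\big(8\sqrt{c_2y}\big)^{R^2}.$$
In the range of (11) we have $B_0R^2\le d|z|\le2B_0R^2$. Therefore $\sum_{m<m_0}(d|z|)^m/m!\le(2B_0)^{4R^2}e^{R^2}$, and
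$$|F(z)|\le2\Big((2B_0)^4e^{1-B_0\cos\varphi}\Big)^{R^2}+2\Big(8e^{2B_0}\sqrt{c_2y_0}\Big)^{R^2}.$$
Choose first $B_0$ and then $y_0$ so that both brackets are at most $e^{-K}/4$. This gives (11).

Suppose now that $y>y_0$. By (5) and monotonicity in $R$, we have $N(R,d)\le(C_0y)^{d/2}$ with $C_0=c_1^2/(4y_0)$. Since $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$, we also have $\|u_z\|_2^2\le(\operatorname{Re}z)^{-d/2}$. Thus
$$|F(z)|\le2N(R,d)^{1/2}\|u_z\|_2\le2\big(C_0y/\operatorname{Re}z\big)^{d/4}.$$
So (11) holds if $z_1$ is a large multiple of $y$.

*Step 4.* Let $\alpha=\pi/(2\varphi)$ and $z_0=\min\{z_1/2,\,1/(4td)\}$. We apply the maximum principle on $\{|\arg\zeta|\le\varphi,\ |\zeta|\le z_1\}$ to
$$G(\zeta)=\frac{z_0}{z_0+\zeta}\,F(z_0+\zeta)\,\exp\big(K\kappa(\zeta/z_1)^\alpha\big).$$
On the two segments, the exponential has modulus one, and $z=z_0+\zeta$ satisfies $\sin(\varphi-|\arg z|)=z_0\sin\varphi/|z|$. So (10) gives $|G|\le C_2$ there, with $C_2\ge1$ independent of $K$. On the arc, (11) gives $|G|\le1$.

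Evaluating at $\zeta=z_0$ and using (9), we obtain
$$K\kappa\,(z_0/z_1)^\alpha\le\ln(6C_2).$$
Fix $K>2^\alpha\ln(6C_2)$. Then $z_0<\frac12z_1\kappa^{-1/\alpha}\le z_1/2$, which forces $z_0=1/(4td)$. Consequently $1/(4td)\le C\kappa^{-1/\alpha}R^2/d$, as claimed. $\square$

*Proof of the lower bound in Theorem 1.* If $r=2$, the bound is a special case of Proposition 8 below, whose proof does not use Theorem 1. So let $p>2$ or $q<2$.

Let $T_0$ have rank at most $n$ and error $\varepsilon$, and put $R=R(n,d)$. After complexification, (4) gives
$$\|P_t-T_0P_t\|_{q\to p}\le C_3\,\varepsilon\,t^{-s/2},\qquad 0<t\le1.$$
Put $t=(4C_3\varepsilon)^{2/s}$. If $t>1$, then $\varepsilon\ge c\ge c\Lambda(R,d)$ and we are done. Assume therefore that $t\le1$.

If $p>2$, then $T=T_0P_t$ satisfies the first condition in (8). Let $\Pi$ be the orthogonal projection of $L_2$ onto the range of $T$. Then
$$\sum_k|\langle Te_k,e_k\rangle|^2\le\sum_k\|Te_k\|_2^2\,\|\Pi e_k\|_2^2\le4n\le4N(R,d).\tag{12}$$
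Proposition 4 gives $t\ge c\kappa^{2\varphi/\pi}R^{-2}$, that is, $\varepsilon\ge c\Lambda(R,d)$.

If $q<2$, we apply the same argument to the adjoint $(T_0P_t)^*:L_{p'}\to L_{q'}$ and use $\varphi_{q'}=\varphi_q$. $\square$

## 3 Approximation of Sobolev classes by ANNs

As in [23], $\Upsilon_d^{W,L}$ denotes the set of feed-forward ReLU networks with $d$ inputs, one output, and $L$ hidden layers of width $W$. By [24, Lemma 4.4], the functions $\mathcal C_k$ and $\mathcal S_k$ are reproduced on $[0,1]^d$ with width $2$ and depth $\log_2\|k\|_1+O(1)$. For $k\in Z(R,d)$ we have $\|k\|_1\le R^2$.

### 3.1 Features and thresholding

Let $\mathcal T_R$ be the space of real trigonometric polynomials with spectrum in $Z(R,d)$. Its dimension is $N(R,d)$. To reach every smoothness $s$, we pass $\mathcal C_k$ and $\mathcal S_k$ through a fixed univariate network.

**Lemma 5.** *Let $R\ge1$ and $0<\delta\le1/2$. There is a linear map $U:\mathcal T_R\to L_2$ with $U1=1$ and $\|Uv-v\|_2\le\delta\|v\|_2$ that maps each $\cos2\pi k\cdot x$ and each $\sin2\pi k\cdot x$ to an ANN of width $O(1)$ and depth $O(\log(R/\delta))$.*

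*Proof.* *Step 1.* Let $\delta'=\delta/(2\sqrt R)$. We construct a univariate ANN $\Phi$, of width $O(1)$ and depth $O(\log(1/\delta'))$, such that $h(y)=\Phi(y)-\sin(\pi y/2)$ has mean zero and mean square at most $\delta'^2$ on $[-1,1]$. We combine digit extraction [4] with the CORDIC scheme [30].

Start from $\xi_0=(y+1)/2$ and $v_0=(1,0)$, and put
$$b_j=1_{[1/2,\infty)}(\xi_{j-1}),\qquad\xi_j=2\xi_{j-1}-b_j,\qquad v_j=v_{j-1}+b_j(Q_j-I)v_{j-1},$$
where $Q_j$ is the rotation by $\pi2^{-j}$. The first coordinate of $-v_m$ differs from $\sin(\pi y/2)$ by at most $\pi2^{-m}$.

For $b\in\{0,1\}$ and $|u|\le2$ we have $bu=\mathrm{ReLU}(u+2b-2)-\mathrm{ReLU}(-u+2b-2)$. If the indicator is replaced by a steep ramp, each step is an ANN of bounded size, and the recursion is exact outside a set of arbitrarily small measure. Finally we clip the output to $[-1,1]$ and subtract the mean error.

*Step 2.* We have $\cos2\pi k\cdot x=\sin(\frac\pi2\mathcal C_k(x))$ and $\sin2\pi k\cdot x=\sin(\frac\pi2\mathcal S_k(x))$. For one $k$ from each pair $\pm k\ne0$, let $U$ send these functions to $\Phi\circ\mathcal C_k$ and $\Phi\circ\mathcal S_k$.

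The values of $\mathcal C_k$ and $\mathcal S_k$ are uniformly distributed on $[-1,1]$. So the errors $h\circ\mathcal C_k$ and $h\circ\mathcal S_k$ have mean zero and $L_2$-norm at most $\delta'$. If $k$ and $k'$ are not parallel, then $k\cdot x$ and $k'\cdot x$ are independent modulo one, and the corresponding errors are orthogonal. Each line through the origin carries at most $2R$ of the errors. The Cauchy–Schwarz inequality on each line gives $\|Uv-v\|_2^2\le4R\delta'^2\|v\|_2^2$. $\square$

The next lemma is where the nonlinearity enters. It converts an $L_2$-approximation of an operator into an $L_r$-approximation, with no dependence on $d$. Let $[y]_a=\max\{-a,\min\{y,a\}\}$. For $\ell\in\mathbb Z$, $0<\eta\le1$ and a real function $g$, put
$$g_\ell=[g]_{2^{\ell+1}}-[g]_{2^\ell},\qquad\tau_{\ell,\eta}(y)=[y]_{2^\ell}-[y]_{\eta2^\ell}.$$
The function $\tau_{\ell,\eta}$ is a linear combination of four ReLU neurons. The splitting into the levels $g_\ell$ is the usual one from real interpolation. For a related use of boundedness at a single level, see [14, Theorem 1.3].

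**Lemma 6.** *For $1<r<\infty$ there are $C_r>0$ and $0<\gamma<1$ with the following property. Let $K$ be a linear contraction on $L_1$ and on $L_\infty$, and let $S$ be linear with $\|K-S\|_{2\to2}\le\eta\le1$. Then, for all $g\in L_r$ and all finite $I\subset\mathbb Z$,*
$$\Big\|\sum_{\ell\in I}\big(Kg_\ell-\tau_{\ell,\eta}(Sg_\ell)\big)\Big\|_r\le C_r\,\eta^\gamma\|g\|_r .$$

*Proof.* *Step 1.* Fix $1<a<\min\{r,2\}$. Let $E_\ell=\{|g|>2^\ell\}$, so that $|g_\ell|\le2^\ell1_{E_\ell}$. Put $u=2^{-\ell}Kg_\ell$, $v=2^{-\ell}Sg_\ell$ and $\epsilon_\ell=u-\tau_{0,\eta}(v)$. Then
$$|u|\le1,\qquad\|u\|_1\le|E_\ell|,\qquad\|u-v\|_2^2\le\eta^2|E_\ell|,\qquad|\epsilon_\ell|\le\min\{2,\ |u-v|+\eta\}.$$
Where $|u-v|>\eta/2$, we have $|\epsilon_\ell|\le3|u-v|$. Elsewhere $|\epsilon_\ell|\le3\min\{|u|,\eta\}$, because there $|u|\le\eta/2$ implies $\tau_{0,\eta}(v)=0$. Hence
$$\int|\epsilon_\ell|^a\le3^a\int\Big((\eta/2)^{a-2}|u-v|^2+\eta^{a-1}|u|\Big)\le C\eta^{a-1}|E_\ell|.$$

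*Step 2.* Define $B\ge0$ pointwise by $B^r=\sum_{\ell\in I}2^{\ell r}|\epsilon_\ell|^a$. Then $|\epsilon_\ell|\le\min\{2,(B2^{-\ell})^{r/a}\}$. Since $r/a>1$, summing two geometric series gives $\sum_{\ell\in I}2^\ell|\epsilon_\ell|\le CB$. By Step 1,
$$\Big\|\sum_{\ell\in I}2^\ell\epsilon_\ell\Big\|_r^r\le C\eta^{a-1}\sum_\ell2^{\ell r}|E_\ell|\le C\eta^{a-1}\|g\|_r^r .$$
This is the claim with $\gamma=(a-1)/r$. $\square$

### 3.2 The approximation theorem

**Theorem 7.** *Let $(s,p,q)$ be admissible. For all $d\in\mathbb N$ and $R\ge1$ there are*
$$W\le C\,N(R,d)\qquad\text{and}\qquad L\le C\log(2R)$$
*such that for every $f$ with $\|f\|_{W^s_q}\le1$ there is $\mathcal N\in\Upsilon_d^{W,L}$ with*
$$\|f-\mathcal N\|_p\le CR^{-s}.$$
*The last hidden layer uses at most $C\kappa\log^2(2R)$ neurons. Only their incoming weights and biases depend on $f$, and they depend on $f$ continuously with respect to the $L_1$-norm.*

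*Proof.* Again we may assume that $p=q=r$.

*Step 1.* We split $f$ into scales. Let $t_0=R^{-2}$ and $g=P_{t_0}(I+A)^{s/2}f$, so that $\|g\|_r\le1$. Let $J$ be the least positive integer with $2^Jt_0\ge1$. Put $I_j=[2^jt_0,2^{j+1}t_0)$ for $1\le j<J$, $I_J=[2^Jt_0,\infty)$, and
$$\nu_j=\nu(I_j)\le C2^{js/2}R^{-s},\qquad K_j=\frac1{\nu_j}\int_{I_j}P_{t-t_0}\,d\nu(t).$$
By (3),
$$\Big\|f-\sum_{j=1}^J\nu_jK_jg\Big\|_r\le\nu\big((0,2t_0)\big)\le CR^{-s}.\tag{13}$$

*Step 2.* We show that only few levels of $g$ matter. For $m\in\mathbb N$ write
$$g=[g]_{2^{-m}}+\sum_{\ell=-m}^{m-1}g_\ell+g^*,\qquad g^*=g-[g]_{2^m}.$$
For $1\le a<r$ we have $\|g^*\|_a\le2^{-m(r/a-1)}$. Since $t-t_0\ge t_0$ on $I_j$, we also have $\|K_jg^*\|_r\le\|P_{t_0}g^*\|_r$. We apply either (H3) with $a=1+(r-1)e^{-2t_0}$, or (H1) with $a=1$. This gives
$$\|K_jg^*\|_r\le\min\big\{2^{-cm/R^2},\ (3R)^d\,2^{-m(r-1)}\big\}.$$
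Hence there is $m\le C\kappa\log(2R)$, independent of $f$, such that for all $j$
$$\Big\|K_jg-\sum_{\ell=-m}^{m-1}K_jg_\ell\Big\|_r\le2R^{-s}.\tag{14}$$

*Step 3.* Let $\Pi_R$ be the orthogonal projection onto $\mathcal T_R$. Take $U$ from Lemma 5 with $\delta=\frac12R^{-s/\gamma}$, and put $S_j=U\Pi_RK_j$. Since $t-t_0\ge2^{j-1}R^{-2}$ on $I_j$,
$$\|K_j-S_j\|_{2\to2}\le\eta_j:=\exp(-2^{j-1})+\delta\le1 .$$
We define
$$\mathcal N=\sum_{j=1}^J\nu_j\sum_{\ell=-m}^{m-1}\tau_{\ell,\eta_j}(S_jg_\ell).$$
By (13), (14), Lemma 6 and $\sum_j\nu_j\le1$,
$$\|f-\mathcal N\|_r\le CR^{-s}+C\delta^\gamma+CR^{-s}\sum_{j\ge1}2^{js/2}\exp(-\gamma2^{j-1})\le CR^{-s}.$$

*Step 4.* The networks of Lemma 5 run in parallel, with total width $O(N(R,d))$ and depth $O(\log2R)$. Each $S_jg_\ell$ is an affine combination of their outputs. So $\mathcal N$ needs one more hidden layer, with $8mJ\le C\kappa\log^2(2R)$ neurons. This is at most $CN(R,d)$, because $N(R,d)\ge dR$.

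The function $f$ enters only through the Fourier coefficients of the $K_jg_\ell$. These are continuous in $f$, since $f\mapsto g$ is continuous from $L_1$ to $L_2$ and $g\mapsto g_\ell$ is Lipschitz on $L_2$. $\square$

**Remark 1.** For $s=1$, periodicity is not needed in Theorem 1 or in the size and error bounds of Theorem 7. The lower bound passes to the larger non-periodic class. For the upper bounds, approximate the periodic function $\tilde f(x)=f(H(x_1),\dots,H(x_d))$, where $H(t)=1-|2t-1|$. Restricting an approximation of $\tilde f$ to the $2^d$ subcubes of side $1/2$ gives $2^d$ approximations of $f$. Take their average for a linear method, and the best one for an ANN.

### 3.3 Optimality

Following DeVore, Howard and Micchelli [9], we define
$$\delta_n(W^s_q,L_p)=\inf_{\mathcal E,\mathcal D}\ \sup_{\|f\|_{W^s_q}\le1}\|f-\mathcal D(\mathcal E(f))\|_p .$$
The infimum runs over continuous maps $\mathcal E$ from the unit ball to $\mathbb R^n$ and $\mathcal D:\mathbb R^n\to L_p$. The next result holds whether continuity of $\mathcal E$ refers to the norm of $W^s_q$ or to that of $L_p$. With the first choice, $\delta_n\le a_n$.

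**Proposition 8.** *Let $(s,p,q)$ be admissible. For all $n,d\in\mathbb N$,*
$$\delta_n(W^s_q,L_p)\ge c\,R(n,d)^{-s}.$$
*If $n\le2^{2^d}$, then $\delta_n(W^s_q,L_p)\asymp R(n,d)^{-s}$, and the ANNs of Theorem 7 attain this order.*

*Proof.* *Step 1.* We use Milman's form of Dvoretzky's theorem [21, Theorem 4.2]. Suppose that a norm on $\mathbb R^N$ is dominated by the Euclidean norm and has mean at least $1/2$ on the sphere. Then it is at least a quarter of the Euclidean norm on some subspace of dimension at least $cN$.

The theorem applies to $\|\cdot\|_1$ on $(\mathcal T_R,\|\cdot\|_2)$. Indeed, a standard Gaussian element of $\mathcal T_R$ has variance $N(R,d)$ at every point, so the spherical mean is at least $\sqrt{2/\pi}$. By (6), there are therefore $R\le CR(n,d)$ and an $(n+1)$-dimensional subspace $X\subset\mathcal T_R$ on which $\|v\|_1\ge\frac14\|v\|_2$.

Let $v\in X$ with $\|v\|_2=1$, and put $\Psi(v)=P_t[v]_8$ with $t=(16R)^{-2}$. We have $\|[v]_8\|_1\ge\frac14-\frac18$. Clipping does not increase $|\nabla v|$, so
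$$\|\Psi(v)-[v]_8\|_2\le\sqrt t\,\|A^{1/2}[v]_8\|_2\le\sqrt t\,R=\tfrac1{16}.$$
Thus $\|\Psi(v)\|_p\ge1/16$, while $\|\Psi(v)\|_{W^s_q}\le C_4R^s$ by (4).

The map $v\mapsto f_v=\Psi(v)/(C_4R^s)$ is odd and continuous. By the Borsuk–Ulam theorem, $\mathcal E(f_v)=\mathcal E(-f_v)$ for some $v$. Then one of $\pm f_v$ has error at least $\|f_v\|_p\ge cR^{-s}$.

*Step 2.* Theorem 7 uses at most $C\kappa\log^2(2R)N(R,d)$ parameters that depend on $f$. If $R\le2^{2^d}$, then $\log_2(2R)\le2^{\kappa+1}$. By (6), the number of parameters is then at most $N(3^jR,d)$ for some $j=j(s,p,q)$. Since $R(n,d)\le n$, we may take $R=3^{-j-1}R(n,d)$. If this is less than one, the zero function suffices. $\square$

## 4 Discussion

### 4.1 The gap between ANNs and linear methods

Theorem 1 and Proposition 8 show that, for $n\le2^{2^d}$,
$$\frac{a_n(W^s_q,L_p)}{\delta_n(W^s_q,L_p)}\asymp\min\{R(n,d)^2,d\}^{\frac s\pi\arcsin|1-2/r|}.$$
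For fixed $d$ the ratio is bounded, which is why the classical rates do not see it. It is bounded uniformly in $d$ if and only if $p\le2\le q$.

The effect is strongest when the accuracy is fixed and $d\to\infty$. This is the regime in which [23] avoids the curse of dimensionality. If $n=d^k$, then (1) gives $R(n,d)^2\asymp k$ for large $d$, and we obtain the following.

**Corollary 9.** *Let $n^{\rm lin}(\varepsilon,d)$ and $n^{\rm non}(\varepsilon,d)$ be the least $n$ with $a_n\le\varepsilon$ and $\delta_n\le\varepsilon$, respectively. For all sufficiently small $\varepsilon$ and all $d\ge d_0(\varepsilon)$,*
$$\frac{\log n^{\rm lin}(\varepsilon,d)}{\log d}\asymp\varepsilon^{-2/(s\theta)},\qquad\frac{\log n^{\rm non}(\varepsilon,d)}{\log d}\asymp\varepsilon^{-2/s}.$$
*The second order is attained by ANNs of depth $O(\log(1/\varepsilon))$.*

So for $2\notin[p,q]$ no fixed polynomial in $n^{\rm non}$ bounds $n^{\rm lin}$. For Lipschitz functions in $L_4$ we have $\theta=2/3$, and the two exponents are $\varepsilon^{-3}$ and $\varepsilon^{-2}$.

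### 4.2 Relation to earlier work

The Hilbert case of Theorem 1 is due to Kühn, Sickel and Ullrich [18] and Kühn, Mayer and Ullrich [17]. Embeddings of $W^s_2$ into $L_p$ with $p>2$ are studied in [7]; they require $s$ to grow with $d$. We are not aware of earlier two-sided bounds, uniform in $d$, for admissible parameters with $2\notin[p,q]$.

Theorem 7 extends [23, Theorem 7] from $p=q=2$ and $s<1$ to all admissible parameters, up to the constants in width and depth. Lipschitz functions in $L_2$ were treated with random ReLU features in [16], and basis properties of $\mathcal C_k,\mathcal S_k$ in $L_q$ are studied in [5]. Theorem 1 shows that for $2\notin[p,q]$ no choice of basis and no linear summation method can give the bound of Theorem 7.

Siegel [25] and Yang [33] obtain faster rates in fixed dimension by storing many coefficients in the digits of one weight. Their constants depend on $d$, and their weights are discontinuous in $f$. The gain proved here has a different source: it comes from a single layer of thresholding. Earlier separations between ANNs and linear methods concern, for example, Barron classes [2] or Besov classes with $q<p$ [28].

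The angle $\varphi_p$ is known from the functional calculus of symmetric contraction semigroups [6, 12]. The exponent $\theta$ appears in the upper bound of Eskenazis and Ivanisvili [10, Theorem 11] for the heat flow on tail spaces. Theorem 1 shows that it is the exact exponent for linear approximation on the torus.

Heilman and Ivanisvili [13] recently disproved the heat smoothing conjecture of [20] for $1<p<2$. By duality, that problem concerns best approximation by polynomials, and we do not use it here. We leave open the exact order, uniformly in $d$, of the Kolmogorov and Gelfand widths.

## 5 Learning with ANNs from function values

Least squares on a fixed subspace, as in [23, Section 5], is linear in the data. So are kernel ridge regression and random feature regression with fixed tuning parameters. All of them are *randomized linear algorithms*
$$T_\omega f=\sum_{i=1}^nf(x_i^\omega)\,\psi_i^\omega,$$
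where the points $x_i^\omega$ and the functions $\psi_i^\omega\in L_p$ are random, with an arbitrary joint distribution that does not depend on $f$. We measure the error of a randomized algorithm with output $\hat f$ by the supremum of $(\mathbb E\|f-\hat f\|_p^p)^{1/p}$ over all continuous $f$ with $\|f\|_{W^s_q}\le1$.

**Theorem 10.** *Let $(s,p,q)$ be admissible with $2<p<q$. Let $n\le2^d$ and $R=R(n,d)$.*

*(i) Every randomized linear algorithm with $n$ points has error at least $cR^{-s\theta}$.*

*(ii) There is an algorithm that uses the values of $f$ at $n$ independent uniform points, returns an ANN of width at most $Cn$ and depth at most $C\log(2R)$, and has error at most $CR^{-s}$.*

*Proof.* (i) Let $\varepsilon$ be the error, and choose $t=C\varepsilon^{2/s}$ as in the proof of Theorem 1. We may assume that $t\le1$. By (4),
$$\big(\mathbb E\|P_tg-T_\omega P_tg\|_p^p\big)^{1/p}\le\tfrac14\|g\|_\infty .$$
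So $Tg=\mathbb E\,T_\omega P_tg$ satisfies the first condition in (8). Let $\Pi_\omega$ be the orthogonal projection onto the span of the $\psi_i^\omega$. As in (12),
$$\sum_k|\langle Te_k,e_k\rangle|^2\le\sum_k\mathbb E\|T_\omega P_te_k\|_2^2\ \mathbb E\|\Pi_\omega e_k\|_2^2\le4n .$$
Proposition 4 gives $\varepsilon\ge c\Lambda(R,d)$, and $\Lambda(R,d)\asymp R^{-s\theta}$ for $n\le2^d$.

(ii) Let $Q=\frac12R(\lceil n^{1/m}\rceil,d)$, where $m=m(s,p,q)$ is chosen below. Since $n\le2^d$, (1) gives $Q\asymp R$. If $Q<1$, we return zero. Otherwise $N(Q,d)^m\le n$.

Take $W$ and $L$ from Theorem 7 with radius $Q$. Put $B=Q^{sp/(q-p)}$, with $B=1$ if $q=\infty$. Since $\|f\|_q\le1$, we have $\|f-[f]_B\|_p\le Q^{-s}$. Let $\mathcal H$ be the set of all $[\mathcal N]_B$ with $\mathcal N\in\Upsilon_d^{W,L}$ having rational weights. We return the first element $\hat f$, in a fixed enumeration of $\mathcal H$, that minimizes
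$$\mathcal R_n(h)=\frac1n\sum_{i=1}^n\big|h(x_i)-[f(x_i)]_B\big|^p$$
up to $Q^{-sp}$.

By [3], a ReLU architecture with $P$ parameters and depth $L$ has pseudo-dimension $O(PL\log P)$. Let $V$ be this bound for $\mathcal H$. The uniform entropy bounds [29, Theorems 2.6.7 and 2.14.1] give
$$\mathbb E\sup_{h\in\mathcal H}\Big|\mathcal R_n(h)-\|h-[f]_B\|_p^p\Big|\le CB^p\sqrt{V/n}.$$
Clipping is a contraction, so $\inf_{h\in\mathcal H}\|h-[f]_B\|_p\le CQ^{-s}$ by Theorem 7. Therefore
$$\mathbb E\|f-\hat f\|_p^p\le CQ^{-sp}+CB^p\sqrt{V/n}.$$
Since $N(Q,d)\ge\max\{3,dQ\}$, each of $Q$, $B$ and $V$ is bounded by a fixed power of $N(Q,d)$. For $m$ large enough we thus have $n\ge VB^{2p}Q^{2sp}$, and the claim follows. $\square$

In particular, for small $\varepsilon$ and large $d$, ANNs learn Lipschitz functions in $L_4$ from $d^{O(\varepsilon^{-2})}$ random samples, while every randomized linear algorithm needs $d^{\Omega(\varepsilon^{-3})}$. This concerns the number of samples only; we make no claim about the cost of minimizing $\mathcal R_n$.

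## References

[1] D. Bakry. Étude des transformations de Riesz dans les variétés riemanniennes à courbure de Ricci minorée, *Sém. Probab. XXI*, Lecture Notes in Math. 1247 (1987), 137–172.

[2] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inf. Theory* 39 (1993), 930–945.

[3] P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, *J. Mach. Learn. Res.* 20 (2019), no. 63.

[4] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC dimension bounds for piecewise polynomial networks, *NIPS* 11 (1998).

[5] J. Billner and C. Schneider. Schauder and Riesz bases for higher-dimensional Lebesgue spaces inspired by ReLU neural networks, arXiv:2610.14266 (2026).

[6] A. Carbonaro and O. Dragičević. Functional calculus for generators of symmetric contraction semigroups, *Duke Math. J.* 166 (2017), 937–974.

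[7] F. Cobos, T. Kühn, and W. Sickel. Optimal approximation of multivariate periodic Sobolev functions in the sup-norm, *J. Funct. Anal.* 270 (2016), 4196–4212.

[8] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova. Nonlinear approximation and (deep) ReLU networks, *Constr. Approx.* 55 (2022), 127–172.

[9] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation, *Manuscripta Math.* 63 (1989), 469–478.

[10] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube, *Probab. Theory Related Fields* 178 (2020), 235–287.

[11] L. Grafakos. *Classical Fourier Analysis*, 3rd ed., Springer (2014).

[12] W. Hebisch, G. Mauceri, and S. Meda. Holomorphy of spectral multipliers of the Ornstein–Uhlenbeck operator, *J. Funct. Anal.* 210 (2004), 101–124.

[13] S. Heilman and P. Ivanisvili. A counterexample to Mendel–Naor heat smoothing for $1<p<2$, arXiv:2612.36345 (2026).

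[14] S. Heilman, E. Mossel, and K. Oleszkiewicz. Strong contraction and influences in tail spaces, *Trans. Amer. Math. Soc.* 369 (2017), 4843–4863.

[15] C. Herz. The theory of $p$-spaces with an application to convolution operators, *Trans. Amer. Math. Soc.* 154 (1971), 69–82.

[16] D. Hsu, C. Sanford, R. Servedio, and E. V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs, *COLT* (2021).

[17] T. Kühn, S. Mayer, and T. Ullrich. Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings, *SIAM J. Numer. Anal.* 54 (2016), 3625–3647.

[18] T. Kühn, W. Sickel, and T. Ullrich. Approximation numbers of Sobolev embeddings – sharp constants and tractability, *J. Complexity* 30 (2014), 95–116.

[19] V. A. Liskevich and M. A. Perelmuter. Analyticity of submarkovian semigroups, *Proc. Amer. Math. Soc.* 123 (1995), 1097–1104.

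[20] M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders, *Publ. Math. IHÉS* 119 (2014), 1–95.

[21] V. D. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200, Springer (1986).

[22] A. Pinkus. *$n$-Widths in Approximation Theory*, Springer (1985).

[23] C. Schneider, M. Ullrich, and J. Vybíral. Nonlocal techniques for the analysis of deep ReLU neural network approximations, arXiv:2504.04847 (2025).

[24] C. Schneider and J. Vybíral. A multivariate Riesz basis of ReLU neural networks, *Appl. Comput. Harmon. Anal.* 68 (2024), 101605.

[25] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces, *J. Mach. Learn. Res.* 24 (2023), 1–52.

[26] E. M. Stein. On limits of sequences of operators, *Ann. of Math.* 74 (1961), 140–170.

[27] E. M. Stein. Some results in harmonic analysis in $\mathbb R^n$, for $n\to\infty$, *Bull. Amer. Math. Soc.* 9 (1983), 71–73.

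[28] T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality, *ICLR* (2019).

[29] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*, Springer (1996).

[30] J. E. Volder. The CORDIC trigonometric computing technique, *IRE Trans. Electron. Comput.* EC-8 (1959), 330–334.

[31] F. B. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup, *J. Funct. Anal.* 32 (1979), 102–121.

[32] F. B. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle, *J. Funct. Anal.* 37 (1980), 218–234.

[33] Y. Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks, arXiv:2409.00901 (2024).
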